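# A Short Competitive Analysis of the Repaired OnFrc Algorithm for Storage-Assisted Demand-Response

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hajiesmaili, Chen, Mallada, and Chau proposed OnFrc, an online fractional algorithm that selects and schedules storage devices to cover the supply shortage of a microgrid. Their main theorem states that, with $n$ devices and a constant $1<\theta<3/2$, it costs $O(n\log n)$ times the optimum and exceeds capacities by a factor of $O(\log n)$. We give a short proof that counts one kind of update and needs neither a potential function nor duality. One further paragraph improves the cost ratio to $O(\log n)$. As in the original, the algorithm knows $n$, the horizon, and the offline optimal cost, and it ignores per-slot discharge limits. Our results concern OnFrc with two repairs to its pseudocode, both of which the original analysis uses implicitly. We show that the theorem is false if either repair is omitted.

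## CCS CONCEPTS

**•Theory of computation →** *Online algorithms;* **•Hardware →** Smart grid

## KEYWORDS

Demand response, bi-criteria competitive analysis, mixed packing and covering

## 1 INTRODUCTION

A microgrid that runs short of supply can buy energy from the batteries and electric vehicles of its customers. These devices differ in price, capacity, and time of availability, and the operator must commit to them before future shortages are known. Hajiesmaili *et al.* [8] modeled this task and gave the fractional algorithm OnFrc for it. Their Theorem 3.2 asserts that OnFrc is $(O(n\log n),O(\log n))$-competitive in cost and capacity violation.

**Challenges.** The proof in [8] follows the method of Azar and Panigrahi [3, 5]. It defines a piecewise potential $\phi$ and bounds its increase in two kinds of iterations. It then counts the iterations in three categories, which requires a lower bound on the energy supplied by partly selected devices. The argument in [8] also has a gap: it ends with $\phi\le O(n\log n)+8\phi+n$, which gives no upper bound on $\phi$.

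**Contribution.** We keep the assumptions of [8]: $n$, the horizon, and the optimal cost are known, and per-slot limits are not enforced.

$\triangleright$ We prove the theorem for OnFrc with the two repairs of Sec. 3.2, for every constant $\theta\in(1,3/2)$. We count only the *pushes*, the updates that add load to a fully selected device. If $M$ is their number, a single comparison with the optimum gives $M\le O(nT\log n)+\frac23M$, where $T$ is the horizon. Both guarantees follow from this inequality.

$\triangleright$ The same count, together with one estimate taken from [8], gives the cost ratio $O(\log n)$. This is the strength at which the potential bound of [8] aims, although its theorem states less.

$\triangleright$ We show that without either repair the capacity violation can be $\Omega(n)$. The theorem therefore cannot hold for the pseudocode exactly as printed.

Sec. 2 gives the model, and Sec. 3 the algorithm and the theorems. Sec. 4 presents the two counterexamples, Sec. 5 discusses earlier work, and Sec. 6 concludes. Appendix A contains the complete proofs.

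## 2 PROBLEM FORMULATION

### 2.1 System Model

There are $T$ time slots and $n$ storage devices, called *sources*. Source $i$ is available during an interval $\mathcal T_i$, and its data are revealed when that interval begins. The shortage of a slot is revealed when the slot begins. Table 1 lists the notation.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $d_t\ge0$ | Shortage in slot $t$ |
| $c_i>0$, $k_i$ | Total capacity and per-slot limit of source $i$ |
| $f_i,u_i\ge0$ | Fixed cost and unit cost of source $i$ |
| $x_i$ | Extent to which source $i$ is selected |
| $y_i(t)$ | Energy drawn from source $i$ in slot $t$; zero for $t\notin\mathcal T_i$ |
| $L$ | $1+\log_2 n$ |

### 2.2 Problem Formulation

The offline problem of [8] is

$$
\begin{aligned}
\text{S3P}:\ \min\quad&\sum_i\Big(f_ix_i+u_i\sum_t y_i(t)\Big)\\
\text{s.t.}\quad&\sum_t y_i(t)\le c_ix_i\quad\forall i, &&\text{(1a)}\\
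&y_i(t)\le k_ix_i\quad\forall i,t, &&\text{(1b)}\\
&\sum_i y_i(t)\ge d_t\quad\forall t, &&\text{(1c)}\\
\text{vars.}\quad&x_i\in\{0,1\},\quad y_i(t)\ge0.
\end{aligned}
$$

We assume that S3P is feasible, with optimal value $\mathrm{OPT}>0$. A *fractional schedule* allows $x_i\in[0,1]$, satisfies (1c), and, as in [8], is not subject to (1b). It is *$(\alpha,\beta)$-competitive* if it costs at most $\alpha\cdot\mathrm{OPT}$ and $\sum_ty_i(t)\le\beta c_ix_i$ for every $i$. Our results hold whether or not (1b) is imposed on the optimum.

## 3 ONLINE SOLUTION

### 3.1 Scaling

The algorithm is given $n$, $T$, and $\mathrm{OPT}$. It discards the sources with $f_i>\mathrm{OPT}$, which no optimal solution selects. It skips the slots with $d_t=0$, and we omit these slots from all sums. Define

$$
\hat f_i=\max\Big\{\frac{nf_i}{\mathrm{OPT}},1\Big\}\in[1,n],\qquad
\hat u_i(t)=\frac{nu_id_t}{\mathrm{OPT}},\qquad
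d_i(t)=\frac{d_t}{c_i},\qquad
z_i(t)=\frac{y_i(t)}{d_t}.
$$

The *scaled cost* of a schedule is $\sum_i\hat f_ix_i+\sum_{i,t}\hat u_i(t)z_i(t)$. The true cost is at most $\mathrm{OPT}/n$ times the scaled cost. The *congestion* of source $i$ is $\gamma_i=\sum_td_i(t)z_i(t)$, and the *coverage* of slot $t$ is $\sum_iz_i(t)$. Both are evaluated at the current values of the variables.

### 3.2 Online Fractional Algorithm

*Definition 3.1 (after [8]).* The *virtual cost* of source $i$ in slot $t$ is $v_i(t)=w_id_i(t)+\hat u_i(t)$, where the *weight* $w_i$ is

$$
w_i=\begin{cases}\hat f_i,&x_i<1,\\ \hat f_i\,\theta^{\gamma_i-1},&x_i=1.\end{cases}
$$

Initially $x_i=1/n$ and $z_i(t)=0$ for all $i$ and $t$.

**Algorithm 1: OnFrc (repaired), in slot $t$**

1. $\bar x_i\leftarrow x_i$ for every available source $i$
2. **while** $\sum_iz_i(t)<1$ **do**
3. &emsp;Sort the available sources by nondecreasing $v_i(t)$. Let $\mathcal P$ be the longest prefix with $\sum_{i\in\mathcal P}x_i<1$, and let $l$ be the next source, if there is one.
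4. &emsp;**foreach** $i\in\mathcal P\cup\{l\}$ with $x_i<1$ **do**
5. &emsp;&emsp;$x_i\leftarrow\min\{x_i+x_i/(\hat f_iT),\ 1\}$
6. &emsp;&emsp;$z_i(t)\leftarrow\min\Big\{2x_i,\ \dfrac{x_i-\bar x_i}{d_i(t)+\hat u_i(t)/\hat f_i}\Big\}$
7. &emsp;**if** $l$ exists and $x_l=1$ **then** $z_l(t)\leftarrow z_l(t)+1/(v_l(t)T)$

We call Lines 5–6 a *raise* of $i$, and Line 7 a *push* on $l$. All raises of a source precede all pushes on it, so no $z_i(t)$ ever decreases.

**The two repairs.** The pseudocode in [8] takes the existence of $l$ for granted, whereas we skip $l$ when it is absent. Otherwise Algorithm 1 differs from it in two places.

- **(R1)** Line 3 is executed in every iteration, rather than once per slot. Lemma A.1 of [8] presupposes this, since it uses $\sum_{i\in\mathcal P}x_i<1$ in every iteration.
- **(R2)** Line 6 subtracts $\bar x_i$, rather than $1/n$. Eq. (7) of [8] presupposes this, since it credits $z_i(t)$ only with the current increase of $x_i$.

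THEOREM 3.2. *Fix $1<\theta<3/2$. On every feasible instance, Algorithm 1, given $n$, $T$, and $\mathrm{OPT}$, terminates with an $(\alpha,\beta)$-competitive fractional schedule, where*

$$
\alpha=2n+15L,\qquad \beta=1+\log_\theta(1+10nL).
$$

*In particular, it is $(O(n\log n),O(\log n))$-competitive.*

The proof is in Appendix A.1. Its idea is that raises pay for their own load, and that the stated ratio can afford to select every source. Only the pushes then need to be controlled. The next theorem, proved in Appendix A.2, removes the slack in the cost.

THEOREM 3.3. *Under the same assumptions, the schedule costs at most $189L\cdot\mathrm{OPT}$. Hence Algorithm 1 is $(O(\log n),O(\log n))$-competitive.*

## 4 PERFORMANCE WITHOUT THE REPAIRS

Each example below applies whether or not the other repair is made. In both, $k_i=c_i$.

### 4.1 Impact of Sorting Once per Slot

Take $T=1$, a shortage of $n$, and $n$ sources with $f_i=u_i=c_i=1$. Then $\mathrm{OPT}=2n$, $\hat f_i=1$, $d_i(1)=n$, and $\hat u_i(1)=n/2$.

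Without (R1), $\mathcal P$ is a fixed set of $n-1$ sources. They are never pushed, so Line 6 keeps each of them at $z_i(1)<2/(3n)$. The slot can end only when $l$ covers more than a third of the shortage, and then $\gamma_l>n/3$.

### 4.2 Impact of Subtracting $1/n$

Take $n\ge4$, $T=2(n+1)$, and a shortage of $1/2$ in every slot. Let $f_i=1$ and $u_i=0$ for all $i$. Source 1 has capacity 2 and is always available. The others have capacity 1 and are available from slot 2 on. Total shortage equals total capacity, so $\mathrm{OPT}=n$ and $\hat f_i=1$.

Without (R2), a raise of source 1 sets $z_1(t)=\min\{2x_1,4(x_1-1/n)\}$, which is at least 1 exactly when $x_1\ge1/2$. Slot 1 therefore ends with $1/2\le x_1<(1+1/T)/2$.

While $x_1<1$, source 1 has virtual cost $1/4$, and every other source has virtual cost at least $1/(2\theta)>1/3$. So source 1 comes first, and each later slot ends after one iteration with $z_1(t)\ge1$. This continues through slot $T/2$, because $x_1<e^{t/T}/2<1$ after each slot $t\le T/2$. By then $\gamma_1\ge(n+1)/4$.

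## 5 RELATED WORK

The closest analysis to ours, besides [8], is that of Azar and Panigrahi [5] for load balancing with startup costs. It is the origin of the virtual costs and the prefix rule, and the work of Azar *et al.* [3] also covers facility location. The proof in [5] bounds a potential through seven lemmas and three categories of steps. It requires an exponential base below $13/12$ and compares against an optimum that does not split jobs. Azar, Cohen, and Panigrahi [4] extend the method to $\ell_p$ norms and retain the three categories.

A second line of work treats related problems with different algorithms. Bhaskar and Fleischer [6] and Buchbinder *et al.* [7] use primal-dual methods to minimize the sum of cost and congestion. Kesselheim *et al.* [9] obtain integral schedules through random activation thresholds. These papers do not analyze OnFrc.

We reuse three known ideas. Counting the multiplicative updates of the optimum's variables is due to Alon *et al.* [1]. Bounding exponential weights by a fraction of themselves is due to Aspnes *et al.* [2]. Both ideas also appear in [5]. The threshold-$1/2$ estimate in Appendix A.2 comes from the second category in [8].

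Our simplification is to count pushes alone and to bound the weights linearly in that count. For Theorem 3.2, this removes the potential, merges two of the three categories, and avoids any lower bound on the coverage gained by raises. Averaging over the optimal schedule handles shortages that the optimum splits among sources.

## 6 CONCLUSION AND FUTURE WORK

With two necessary repairs, OnFrc meets the guarantee stated in [8] for every constant $\theta\in(1,3/2)$, and its cost ratio is in fact $O(\log n)$. The analysis concerns fractional schedules with a known optimal cost. It does not cover the rounding algorithm or the per-slot limits of [8], which are natural next targets for the counting argument.

## A APPENDIX

### A.1 Proof of Theorem 3.2

We first record what the two updates do.

LEMMA A.1. *(a) Source $i$ is raised at most $\hat f_iTL$ times. In total, its raises assign it congestion at most $x_i$ and scaled unit cost at most $\hat f_ix_i$.*

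*(b) A push on $i$ adds at most $1/T$ to the scaled cost and at most $2/(3T)$ to $w_i$.*

PROOF. (a) Put $a=\hat f_iT\ge1$. Since $(1+1/a)^a\ge2$, the variable $x_i$ goes from $1/n$ to 1 within $\lceil a\log_2n\rceil\le aL$ raises. Line 6 ensures $(d_i(t)+\hat u_i(t)/\hat f_i)\,z_i(t)\le x_i-\bar x_i$, and the right side telescopes over the slots.

(b) The cost grows by $\hat u_i(t)/(v_i(t)T)\le1/T$. The congestion grows by $\delta=d_i(t)/(v_i(t)T)\le1/(w_iT)$, and $\delta\le3/2$ because $w_i\ge1/\theta$. As $\theta^{3/2}<2$, convexity gives $\theta^\delta\le1+2\delta/3$. So $w_i$ grows by $w_i(\theta^\delta-1)\le2/(3T)$. □

Consider the run up to the end of any iteration. Let $m_i$ be the number of pushes on $i$ so far, and let $M=\sum_im_i$. Until the first push on $i$ we have $\gamma_i\le x_i\le1$ by (a), and thus $w_i\le\hat f_i$. By (b), throughout this part of the run,

$$
w_i\le W_i:=\hat f_i+\frac{2m_i}{3T}.\tag{2}
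$$

**Comparing with the optimum.** Fix an optimal solution, with selected set $S$ and fractions $z_i^*(t)$. Decrease the fractions if necessary so that $\sum_{i\in S}z_i^*(t)=1$ in each slot. By (1a), $\sum_td_i(t)z_i^*(t)\le1$. The scaled cost of this solution is at most $n+|S|\le2n$. Define

$$
V_t=\sum_{i\in S}z_i^*(t)\big(W_id_i(t)+\hat u_i(t)\big).
$$

Then

$$
\sum_tV_t\le\sum_{i\in S}W_i+\sum_{i,t}\hat u_i(t)z_i^*(t)\le2n+\frac{2M}{3T}.\tag{3}
$$

**Counting the pushes.** Call an iteration *free* if it raises no source of $S$. By (a), at most $\sum_{i\in S}\hat f_iTL\le2nTL$ iterations are not free.

Every source in $\mathcal P$ is raised, so in a free iteration $\mathcal P$ contains no source of $S$. Some source of $S$ is available. Hence $l$ exists, and $v_l(t)\le v_i(t)$ for every available $i\in S$. Averaging with the coefficients $z_i^*(t)$ and using (2), we get

$$
v_l(t)\le V_t.\tag{4}
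$$

This remains true at Line 7, since a raise of $l$ leaves $w_l\le\hat f_l$. A push in a free iteration thus adds at least $1/(TV_t)$ to the coverage. The coverage is below 1 before each iteration, so slot $t$ has at most $TV_t+1$ such pushes. By (3),

$$
M\le2nTL+\sum_t(TV_t+1)\le2nTL+2nT+T+\tfrac23M,
$$

and therefore

$$
M\le15\,nTL.\tag{5}
$$

**The guarantees.** Every iteration contains a raise or a push. Their numbers are bounded by (a) and (5), so the algorithm terminates, with every shortage covered.

A source that is never pushed has $\gamma_i\le x_i$. Any other source has $x_i=1$, and (2) and (5) give $\theta^{\gamma_i-1}=w_i/\hat f_i\le1+10nL$. In both cases $\gamma_i\le\beta x_i$.

Finally, by Lemma A.1 and (5), the scaled cost is at most

$$
2\sum_i\hat f_ix_i+15nL.\tag{6}
$$

Since $\hat f_ix_i\le n$, this is at most $2n^2+15nL$. Multiplying by $\mathrm{OPT}/n$ gives $\alpha=2n+15L$. □

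### A.2 Proof of Theorem 3.3

It suffices to improve the bound on $\sum_i\hat f_ix_i$ in (6). This sum starts at no more than $n$, and each iteration adds at most $\sum_{i\in\mathcal P\cup\{l\}}x_i/T<2/T$ to it. We therefore count all iterations of the run.

Set aside the iterations that are not free, contain a push, end a slot, or bring some $x_i$ to 1. There are at most $2nTL+15nTL+T+n\le19nTL$ of them.

Consider any other iteration, and let $x_i$ denote the values at its start. The source $l$ exists, so $\sum_{i\in\mathcal P\cup\{l\}}x_i\ge1$. Each source in $\mathcal P\cup\{l\}$ is raised by exactly $x_i/(\hat f_iT)$, and it has $v_i(t)\le V_t$ by (4). The coverage stays below 1, so the sources for which the first term attains the minimum in Line 6 have $\sum x_i<1/2$. For each of the others, $z_i(t)$ was at most the second term before the raise and equals it afterwards. It thus gains at least $x_i/(v_i(t)T)$. Hence the coverage grows by more than $1/(2TV_t)$, and slot $t$ has at most $2TV_t$ such iterations.

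By (3) and (5), $\sum_tV_t\le12nL$. The run therefore has at most $(19+24)nTL$ iterations, and $\sum_i\hat f_ix_i\le n+86nL\le87nL$. By (6), the scaled cost is at most $189nL$, so the true cost is at most $189L\cdot\mathrm{OPT}$. □
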